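# A complete global Markov property for VARMA processes with instantaneous effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** González-Pérez proved that $m$-separation in the full-time marginalized graph of a VARMA process with instantaneous effects implies conditional independence. We show that this criterion misses independences which hold for all coefficients and all innovation laws, and we find all of them for finite conditioning sets. First, we define *echo separation*, a graphical criterion which holds in strictly more cases than $m$-separation, and prove the global Markov property for it. The result allows instantaneous cycles, infinite sets of nodes, non-invertible moving-average parts, and innovations with only a logarithmic moment. Second, we prove the converse for finite conditioning sets: there is one innovation law under which, for every graph and almost all coefficients, conditional independence is equivalent to echo separation. For finite sets the criterion can be checked in polynomial time.

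## 1 Introduction

Causal reasoning with graphs rests on a rule that turns separation into conditional independence. For a finite directed acyclic graph the rule is $d$-separation. It is sound, and it is also complete: no further independence follows from the graph [6, 10]. Both facts are more delicate for time series. The graph has an infinite past, and its coefficients repeat over time, so they cannot be varied one edge at a time.

Soundness was proved for VAR processes by Thams et al. [14], and for a large class of nonlinear mixing processes by Hochsprung, Runge and Gerhardus [8]. González-Pérez [7, Thm. 3] proved it for VARMA processes with instantaneous effects, in which one innovation may enter several equations. These results all use $d$-separation or its marginal form, $m$-separation. A converse for Gaussian innovations is stated in [7, Thm. 5]. There the coefficients have a density on the full parameter space, so almost surely every permitted edge is present and sparse graphs are not covered.

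The purpose of this work is to find the strongest global Markov property that a VARMA graph supports. It is not the one given by $m$-separation. Conditioning can reveal an innovation. Less obviously, the effect of an innovation that is *not* revealed can cancel when it returns to its own series through a feedback loop. We prove that, for finite conditioning sets, these two mechanisms account for everything that $m$-separation misses. To our knowledge this is the first complete separation criterion for VARMA graphs.

Section 2 fixes notation and recalls the known result. Section 3 defines echo separation, states its global Markov property (Theorem 2) and discusses related criteria. Section 4 states the converse (Theorem 3), and Section 5 concludes. The proofs are in Appendix A.

## 2 Preliminaries

### 2.1 VARMA processes and their graphs

Let $V=\{1,\dots,d\}\times\mathbb Z$. The node $v=(i,t)$ belongs to *series* $i$ and has *time* $t$. We write $v+l=(i,t+l)$.

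**Definition 1 (Pattern).** A *pattern* consists of two sets of edges on $V$, both invariant under time shifts:

- *AR edges* $u\to v$ with $u\ne v$ and lag in $\{0,\dots,p\}$;
- *MA edges* $u\rightsquigarrow v$ with lag in $\{1,\dots,q\}$.

The lag is the time of $v$ minus that of $u$. Two edges have the same *type* if one is a time shift of the other. An AR edge $v\to v+l$ is a *self-lag*, and $L_i$ is the set of lags of the self-lags of series $i$.

An AR walk follows AR edges forwards, and an MA walk follows MA edges forwards. Walks may repeat nodes and may have no edges. We call $w$ an *MA ancestor* of $u$ if an MA walk leads from $w$ to $u$. In particular, $u$ is its own MA ancestor.

**Definition 2 (VARMA process with a given pattern).** Assign a real coefficient to each edge type, and let $\theta$ be the vector of these coefficients. They fill $d\times d$ matrices $\Phi_l,\Theta_l$, whose other entries are zero. We call $\theta$ *stable* if $\det(I_d-\sum_{l=0}^p\Phi_l\zeta^l)\neq0$ for $|\zeta|\le1$. For stable $\theta$, the process $S$ is the solution of
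$$S_t=\sum_{l=0}^p\Phi_lS_{t-l}+\varepsilon_t-\sum_{l=1}^q\Theta_l\varepsilon_{t-l}$$
given by its MA($\infty$) representation $S_v=\sum_{j\in V}\Psi_{vj}\varepsilon_j$. Here $\varepsilon_t$ is i.i.d., has jointly independent components, and satisfies $\mathbb E\log^+\|\varepsilon_t\|<\infty$.

The weights $\Psi_{vj}$ decay geometrically in the lag. By the Borel–Cantelli lemma, the innovations grow subexponentially almost surely, so the series converges absolutely. The processes of [7] are those with finite second moments and no cycle of AR edges.

The *full-time graph* has nodes $S_v,\varepsilon_v$. Its edges are $\varepsilon_v\to S_v$ for all $v$, $S_u\to S_v$ for $u\to v$, and $\varepsilon_u\to S_v$ for $u\rightsquigarrow v$. Projecting out the innovations gives the marginalized graph of [7]. In it, $A$ and $C$ are $m$-separated by $B$ exactly when $S_A$ and $S_C$ are $d$-separated by $S_B$ in the full-time graph. We use the same terminology when there are cycles.

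### 2.2 The global Markov property for $m$-separation

Throughout, $A,B,C\subseteq V$ are pairwise disjoint and $Z=A\cup B\cup C$. We write $AN$ for the set of nodes from which an AR walk leads to $Z$.

**Theorem 1 ([7, Thm. 3]).** *Assume that there is no cycle of AR edges, that the innovations have finite second moments, and that $A,B,C$ are finite. If $A$ and $C$ are $m$-separated by $B$, then $S_A\perp\!\!\!\perp S_C\mid S_B$.*

We will use the following form of moralization.

**Definition 3 (The graph $\mathcal M$).** The undirected graph $\mathcal M$ on $V$ joins $u$ and $v$ in the following cases:

- **(E1)** $u\to v$, with $u\notin B$ and $v\in AN$;
- **(E2)** $u\rightsquigarrow v$, with $v\in AN$.

**Proposition 1.** *$A$ and $C$ are $m$-separated by $B$ if and only if no path of $\mathcal M$ joins $A$ to $C$.*

Paths of $\mathcal M$ may pass through a node $b\in B$, which then stands for the innovation $\varepsilon_b$.

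## 3 The global Markov property

### 3.1 Independences missed by $m$-separation

**Example 1 (A revealed innovation).** Let
$$Y_t=\varepsilon^Y_t,\qquad X_t=\varepsilon^X_t-\beta\varepsilon^Y_{t-1},\qquad W_t=\varepsilon^W_t-\gamma\varepsilon^Y_{t-1}.$$
The marginalized graph contains $X_1\leftrightarrow W_1$, so no set $m$-separates these nodes. Nevertheless $X_1\perp\!\!\!\perp W_1\mid Y_0$.

**Example 2 (An echo).** Let
$$X_t=\phi X_{t-1}+\gamma Y_{t-1}+\varepsilon^X_t,\qquad Y_t=\varepsilon^Y_t-\beta\varepsilon^X_{t-1},$$
and let $B=\{X_{-1},X_1,Y_{-1},Y_0\}$. The path $X_0\leftarrow\varepsilon_0^X\to Y_1\to X_2\to X_3$ is open, and in general $S_B$ determines none of its nodes. However,
$$X_3=\phi^2X_1-\beta\gamma(\phi\varepsilon^X_0+\varepsilon^X_1)+\big(\gamma\phi\varepsilon^Y_1+\gamma\varepsilon^Y_2+\phi\varepsilon^X_2+\varepsilon^X_3\big).$$
The last bracket is independent of $(X_0,S_B)$, and
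$$\phi\varepsilon^X_0+\varepsilon^X_1=X_1-\phi^2X_{-1}-\phi\gamma Y_{-1}-\gamma Y_0 .$$
Hence $X_3\perp\!\!\!\perp X_0\mid S_B$ for all stable coefficients and all innovation laws.

If $\phi$ depended on time, a term $\beta\gamma(\phi_1-\phi_3)X_0$ would remain in $X_3$. So a criterion can detect this independence only if it uses the repetition of the coefficients.

### 3.2 The global Markov property for echo separation

**Definition 4 (Recoverable node).** A node $u$ is *recoverable* if no MA walk with $d$ edges ends at $u$.

If an MA walk visits a series twice, the segment between the two visits can be repeated backwards in time. Thus $u$ is non-recoverable exactly when arbitrarily long MA walks end at $u$. If $u$ is recoverable, then $\varepsilon_u$ is a finite linear combination of values of $S$.

**Definition 5 (Echo).** Let $v\in AN$ and let $i$ be a series. Let $\Lambda\subseteq L_i$ be the set of lags of those self-lags of $i$ which occur on AR walks from $v$ to $Z$. We call $v$ an *$i$-echo* if:

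1. on every AR walk from $v$ to $Z$, the nodes of series $i$ form a single block of at least two consecutive nodes;
2. for every $l\in\Lambda$, every AR walk from $v+l$ to $Z$ visits series $i$.

These walks may meet $Z$ before their last node. We put $\Lambda_i(v)=\Lambda$ if $v$ is an $i$-echo, and $\Lambda_i(v)=\emptyset$ for all other $v\in V$.

**Definition 6 (Mute edge).** An MA edge $u\rightsquigarrow v$ with $v\in AN$ is *mute* if $u$ is recoverable and every MA ancestor $w$ of $u$ satisfies the following, where $i$ is the series of $w$:

- **(M1)** $w\in B$, or $v$ is an $i$-echo;
- **(M2)** every $k\notin B$ with $k\to w$ has the form $k=w-l$ with $l\in\Lambda_i(v-l)$.

In the absence of echoes, these conditions say that $\varepsilon_u$ can be computed from $S_B$ by solving the equations for their innovations.

**Definition 7 (Echo separation).** The *echo graph* $\mathcal E$ is the undirected graph on $V$ with the edges (E1) and the following edges:

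- **(E2′)** $u-v$, if $u\rightsquigarrow v$, $v\in AN$, and this MA edge is not mute;
- **(E3)** an edge between $u$ and $u+l$, if $u\rightsquigarrow v$, $u$ is recoverable, $u$ has an MA ancestor $w\notin B$ in some series $i$, and $l\in\Lambda_i(v)$.

We say that $A$ and $C$ are *echo-separated* by $B$ if no path of $\mathcal E$ joins $A$ to $C$.

In Example 1 both MA edges out of $Y_0$ are mute. In Example 2 the only AR walk from $Y_1$ to $Z$ is $Y_1\to X_2\to X_3$, and $Y_1$ is an $X$-echo with $\Lambda_X(Y_1)=\{1\}$. The edges $X_0\rightsquigarrow Y_1$ and $X_1\rightsquigarrow Y_2$ are mute, and the component of $X_0$ in $\mathcal E$ is $\{X_0,X_1\}$. Both independences are therefore echo separations.

**Theorem 2 (Global Markov property for echo separation).** *Let $S$ be as in Definition 2, and let $A,B,C$ be pairwise disjoint sets of nodes, finite or infinite. If $A$ and $C$ are echo-separated by $B$, then $S_A\perp\!\!\!\perp S_C\mid S_B$.*

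The next proposition shows that Theorem 2 contains Theorem 1. By the examples, it is strictly stronger even under the assumptions of Theorem 1.

**Proposition 2.** *$m$-separation implies echo separation. The two coincide if every series that emits an MA edge also receives one.*

**Proposition 3.** *For finite $A,B,C$, echo separation can be decided deterministically in time polynomial in $d$, $p$, $q$ and the length of the time interval spanned by $Z$.*

### 3.3 A comment on related criteria

Deterministic relations are a known source of additional independences. The $D$-separation of Geiger, Verma and Pearl [6] and the $B$-separation of Mooij [12] block paths at nodes which the conditioning set determines through their parents. Linear models with deterministic relations are studied in [15]. Example 1 is in this spirit, although it solves an equation for its noise. Example 2 is of a different kind, since no node on the open path is determined.

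Shared parameters are another known source. Boege et al. [2, Ex. 5.7] give a finite Gaussian model with tied parameters that contains no faithful distribution. Aghamov et al. [1] discuss the obstacle that repeated mechanisms pose to completeness in dynamic Bayesian networks. Cancellation between AR and MA terms is also known in Granger causality [4], where it is expressed as a condition on the coefficients. The cancellations found here hold for all coefficients and all innovation laws.

For finite linear systems with cycles, the soundness of $d$-separation is due to Spirtes [13] and Koster [9]; see also [5]. The nonlinear processes of [8] are outside the scope of Theorem 2. For linear processes, Theorem 2 needs neither mixing nor densities.

## 4 Faithfulness for VARMA processes with an arbitrary pattern

We now show that Theorem 2 leaves nothing out when $B$ is finite. Let $\mathcal K$ be the space of continuous functions $\kappa:\mathbb R\to[1,2]$, with locally uniform convergence. For $\kappa\in\mathcal K$, let $\mu_\kappa$ be the law with density proportional to $e^{-g}$, where $g''=\kappa$ and $g(0)=g'(0)=0$. This law has a positive log-concave density and all moments.

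**Definition 8 (Universal function).** We call $\kappa$ *universal* if for every $f\in\mathcal K$ there is a sequence $N\to\infty$ along which $\kappa(Nx)\to f(x)$ locally uniformly on $\mathbb R\setminus\{0\}$.

**Lemma 1.** *The universal functions contain a dense $G_\delta$ subset of $\mathcal K$.*

Thus universal functions are typical in the topological sense, which is the notion of typicality used for faithfulness in [3].

**Theorem 3 (Faithfulness for echo separation).** *Fix a universal $\kappa$. Consider any pattern and any stable $\theta$ whose coordinates are algebraically independent over $\mathbb Q$. Let all $\varepsilon_v$ have law $\mu_\kappa$. Then, for all pairwise disjoint $A,B,C$ with $B$ finite,*
$$S_A\perp\!\!\!\perp S_C\mid S_B\iff A\text{ and }C\text{ are echo-separated by }B .$$

The stable vectors include a neighbourhood of $0$, and Lebesgue-almost every vector has algebraically independent coordinates. Theorems 2 and 3 therefore give the following.

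**Corollary 1 (Completeness).** *For finite $B$, the relation $S_A\perp\!\!\!\perp S_C\mid S_B$ holds in every VARMA process with a given pattern if and only if $A$ and $C$ are echo-separated by $B$. The same is true within the class of innovations with finite second moments.*

The probabilistic step in Theorem 3 is the next proposition. Let $\psi_v=(\Psi_{vj})_{j\in V}$ and $H=\operatorname{span}\{\psi_b:b\in B\}$. A *colouring* is a map $\chi:V\to\{0,1\}$, which we also regard as a diagonal matrix.

**Proposition 4.** *Let $\theta$ be stable, let the innovations have law $\mu_\kappa$ with $\kappa$ universal, and let $B$ be finite. If $S_A\perp\!\!\!\perp S_C\mid S_B$, then there is a colouring with $\chi\psi_v\in H$ for $v\in B\cup C$ and $(1-\chi)\psi_v\in H$ for $v\in A$.*

This is a linear relative of Mayer's theorem on structural independence [11], which characterizes the independences that hold when the laws of independent sources vary freely. Here all innovations share one fixed law. We use exponential tilting to make them behave differently.

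**Remark.** Theorem 3 cannot extend to all infinite $B$, for this or any other graphical criterion. In Example 1, take $Y_t=\varepsilon^Y_t-\alpha\varepsilon^Y_{t-1}$ and $B=\{Y_t:t\le0\}$. For $|\alpha|<1$, $S_B$ determines $\varepsilon^Y_0$, and $X_1\perp\!\!\!\perp W_1\mid S_B$. For $|\alpha|>1$, the integration by parts in Appendix A.6 shows that $\sum_{t\le0}\alpha^tg'(\varepsilon^Y_t)$ is orthogonal to all bounded functions of $S_B$ but not to $\varepsilon_0^Y$. Then $\operatorname{Cov}(X_1,W_1\mid S_B)=\beta\gamma\operatorname{Var}(\varepsilon^Y_0\mid S_B)$ is not almost surely zero when $\beta\gamma\ne0$.

## 5 Conclusions and future work

We have strengthened the global Markov property of [7] by replacing $m$-separation with echo separation. For finite conditioning sets, the new criterion gives exactly the conditional independences implied by a VARMA graph. Adjacent nodes of the marginalized graph can be conditionally independent in every process with that graph. Causal discovery methods for sparse VARMA models should therefore not assume faithfulness to $m$-separation in general.

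Two questions remain. Theorem 3 makes no claim about Gaussian innovations, for which further independences may hold. For infinite conditioning sets we proved soundness only, and the remark above shows that a faithfulness result must take the invertibility of the MA part into account.

## A Proofs

### A.1 Proof of Proposition 1

In a directed graph, two sets are $d$-separated by a third if and only if the third separates them in the moral graph of the ancestors of the three sets [10]. This also holds with cycles [9, 13]. It holds for infinite graphs because a failure of either condition is witnessed in a finite subgraph.

Apply this to the full-time graph and delete $S_B$ from the moral graph. What remains is a union of cliques, one for each $v\in AN$. The clique of $v$ consists of $\varepsilon_v$, of $S_v$ if $v\notin B$, of the $S_u$ with $u\to v$ and $u\notin B$, and of the $\varepsilon_u$ with $u\rightsquigarrow v$. Identify the adjacent nodes $S_v$ and $\varepsilon_v$ for $v\in AN\setminus B$, and replace each clique by a star centred at $v$. This preserves connectivity and gives $\mathcal M$, up to isolated nodes. ∎

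### A.2 Matrix notation

Call a matrix indexed by $V$ *causal* if its $(v,u)$ entry vanishes whenever $u$ is later than $v$. Products of causal matrices involve only finite sums, so they are associative.

Let $\Phi_{vu}$ and $\Theta_{vu}$ be the coefficients of $u\to v$ and $u\rightsquigarrow v$, with value zero for absent edges. Among causal matrices, put
$$G=(I-\Phi)^{-1},\qquad M=(I-\Theta)^{-1}=\sum_{r\ge0}\Theta^r .$$
Then $\Psi=G(I-\Theta)$ and $\Psi^{-1}=M(I-\Phi)$. Each entry of $M$ is a finite sum, so no invertibility assumption is involved. For stable $\theta$, the entries of $G$ decay geometrically in the lag.

Each $G_{zv}$ is a rational function of $\theta$ over $\mathbb Q$, with a power of $\det(I_d-\Phi_0)$ as denominator. Its Taylor series at $0$ is the sum of the monomials of all AR walks from $v$ to $z$, where the monomial of a walk is the product of its coefficients. We write $\equiv$ for equality of rational functions, which can be checked on Taylor series. In particular, $G_{zv}\equiv0$ for $z\in Z$ and $v\notin AN$. Since the Taylor coefficients are nonnegative, we also have:

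**(P)** Let $y\ne0$ be a finitely supported vector with support in $AN$, whose nonzero entries are monomials of a common sign. Then $(Gy)_Z\not\equiv0$.

For a colouring $\chi$, let $[\chi,\Theta]=\chi\Theta-\Theta\chi$. Its entries are $(\chi(v)-\chi(u))\Theta_{vu}$. Define $[\chi,\Phi]$ in the same way. We have $(I-\Theta)\chi M=\chi+[\chi,\Theta]M$ and $\chi(I-\Phi)=(I-\Phi)\chi-[\chi,\Phi]$. Therefore
$$\Psi\chi\Psi^{-1}=\chi+R,\qquad R=G[\chi,\Theta]M(I-\Phi)-G[\chi,\Phi].\tag{1}$$
We call $\chi$ *admissible* if $R_{zk}\equiv0$ for all $z\in Z$ and $k\notin B$.

### A.3 Two lemmas on AR walks

For a fixed series $i$, let $\phi_l$ be the coefficient of its self-lag of lag $l\in L_i$. Let $\delta_v$ be the unit vector at $v$. If $l\in\Lambda_i(v)$, then $v+l\in AN$: delete a self-lag of lag $l$ from a walk, and shift the earlier part forwards by $l$.

**Lemma 2.** *Let $v\in AN$ and $\Lambda\subseteq\{l\in L_i:v+l\in AN\}$. Then*
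$$G_{zv}\equiv\sum_{l\in\Lambda}\phi_lG_{z,v+l}\quad\text{for all }z\in Z\tag{2}$$
*if and only if $v$ is an $i$-echo and $\Lambda=\Lambda_i(v)$.*

*Proof.* A walk is determined by its first node and its sequence of edge types. Deleting the self-lags of $i$ from this sequence gives its *skeleton*, which is a walk between series.

Fix $z$ and a monomial that occurs on either side of (2). Its total lag is the time of $z$ minus that of $v$. Write it as $\sigma\prod_{l\in L_i}\phi_l^{n_l}$, where $\sigma$ contains no $\phi_l$, and let $n=\sum_ln_l$. Let $\nu\ge1$ be the number of skeletons with monomial $\sigma$ from the series of $v$ to that of $z$. All of them visit $i$ the same number $m$ of times. Indeed, $m$ is the number of their edges entering $i$, plus one if $v$ lies in series $i$. There are three cases.

- If $n=0$, the monomial occurs only on the left.
- If $n\ge1$ and $m=0$, it occurs only on the right. Such monomials arise exactly from walks from some $v+l$, $l\in\Lambda$, to $z$ that avoid series $i$.
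- If $n\ge1$ and $m\ge1$, we count the ways of inserting the self-lags at the $m$ visits. The coefficients on the left and on the right are, respectively,
$$\nu\,\frac{(n+m-1)!}{(m-1)!\prod_ln_l!}\qquad\text{and}\qquad\nu\,\frac{(n+m-2)!}{(m-1)!\prod_ln_l!}\sum_{l\in\Lambda}n_l .$$
They agree if and only if $\sum_{l\in\Lambda}n_l=n+m-1$. This means that $m=1$ and $n_l=0$ for $l\notin\Lambda$.

So (2) is equivalent to two statements. First, every walk from $v$ to $Z$ has $m=1$ and $n\ge1$, and its self-lags of $i$ have lags in $\Lambda$. Second, every walk from $v+l$ to $Z$ with $l\in\Lambda$ visits $i$.

When these hold, every $l\in\Lambda$ does occur on a walk from $v$. To see this, take a walk from $v+l$ to $Z$, shift its part up to a visit to $i$ backwards by $l$, and insert the self-lag. The two statements thus say exactly that $v$ is an $i$-echo with $\Lambda_i(v)=\Lambda$. ∎

**Lemma 3.** *Let $\chi$ be constant along the edges (E1).*

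*(a) If $y$ is finitely supported and $(Gy)_Z\equiv0$, then $(G\chi y)_Z\equiv0$ and $(G(1-\chi)y)_Z\equiv0$.*

*(b) If $l\in\Lambda_i(v)$, then $\chi(v+l)=\chi(v)$. Consequently $v$ and $v+l$ are joined by a path of edges (E1).*

*Proof.* (a) Let $s=Gy$. Then $G\chi y=G\chi(I-\Phi)s=\chi s-G[\chi,\Phi]s$. For $z\in Z$, row $z$ of $G[\chi,\Phi]$ is supported on $B$, by the assumption on $\chi$. Since $s$ vanishes on $Z\supseteq B$, both terms vanish at $z$. The second claim follows by subtraction.

(b) By Lemma 2, part (a) applies to $y=\delta_v-\sum_{l\in\Lambda_i(v)}\phi_l\delta_{v+l}$. The part of $y$ on nodes of colour $1-\chi(v)$ has entries of one sign, so it is zero by (P). For the last claim, let $\chi$ be the indicator of the (E1)-component of $v$. ∎

### A.4 The admissible colourings

**Proposition 5.** *A colouring that is constant on each component of $\mathcal E$ is admissible. If $B$ is finite, the converse holds.*

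*Proof.* For an MA edge $u\rightsquigarrow v$, put $\partial(u,v)=\chi(v)-\chi(u)$ if $v\in AN$, and $\partial(u,v)=0$ otherwise. Call the edge *cut* if $\partial(u,v)\ne0$. For a cut edge,
$$\partial(u,v)=2\chi(v)-1.\tag{3}$$
For an MA walk $\mathfrak m$ with at least one edge, let $\theta^{\mathfrak m}$ be its monomial, $e(\mathfrak m)$ its last node, and $\partial(\mathfrak m)$ the value of $\partial$ on its last edge. For $z\in Z$, the first term of $R_{zk}$ in (1) equals
$$\sum_{\mathfrak m\text{ from }k}\partial(\mathfrak m)\theta^{\mathfrak m}G_{z,e(\mathfrak m)}-\sum_{w:\,k\to w}\Phi_{wk}\sum_{\mathfrak m\text{ from }w}\partial(\mathfrak m)\theta^{\mathfrak m}G_{z,e(\mathfrak m)}.\tag{4}$$
Every monomial of (4) contains an MA coefficient, and no monomial of $G[\chi,\Phi]$ does. So $\chi$ is admissible exactly when the two terms vanish separately for all $z\in Z$ and $k\notin B$.

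*Step 1: AR edges.* We have
$$(G[\chi,\Phi])_{zk}=\sum_{w:\,k\to w}(\chi(w)-\chi(k))\Phi_{wk}G_{zw}.$$
The nonzero differences in this sum have a common sign. By (P), these entries all vanish exactly when $\chi$ is constant along (E1). We assume this from now on.

*Step 2: MA edges with a non-recoverable tail.* Such edges are never mute, so none is cut if $\chi$ is constant on the components of $\mathcal E$. We claim that none is cut either if $\chi$ is admissible and $B$ is finite.

Suppose otherwise. Choose a cut edge $u\rightsquigarrow v$ with $u$ non-recoverable, together with an AR walk from $v$ to some $z\in Z$, so that the number $s$ of edges of this walk is as small as possible. Since $B$ is finite, there is an MA walk with more than $d$ edges that starts at some $k\notin B$ and ends with $u\rightsquigarrow v$. Consider the coefficient in (4) of the product of the monomials of these two walks.

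The first node and the monomial of a walk determine its last node. The total lag gives its time, and counting the edges into and out of each series gives its series. Hence all MA walks from $k$ with the chosen MA monomial end at $v$. By (3), the first sum in (4) has a nonzero coefficient.

A contribution from the second sum requires an MA walk with more than $d$ edges whose last edge is cut, followed by an AR walk to $z$ with $s-1$ edges. The tail of that cut edge is non-recoverable, which contradicts the minimality of $s$. So (4) does not vanish, and the claim follows.

We may therefore also assume that every cut edge has a recoverable tail. It remains to show that (4) then vanishes for all $z\in Z$ and $k\notin B$ exactly when $\chi$ is constant along (E2′) and (E3).

*Step 3: separating the MA monomials.* An MA walk whose last edge has a recoverable tail visits no series twice. Otherwise, repeating a segment backwards would give arbitrarily long MA walks ending at that tail. The monomial of such a walk therefore determines its sequence of edge types.

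Fix such a sequence, starting in series $i$. For $w$ in series $i$, let $u_w\rightsquigarrow v_w$ be the last edge of the copy that starts at $w$. The coefficient of the corresponding MA monomial in (4) is $(Gy)_z$, where
$$y=\mathbf 1\{k\text{ in series }i\}\,\partial(u_k,v_k)\,\delta_{v_k}-\sum_{\substack{w\text{ in series }i\\ k\to w}}\partial(u_w,v_w)\,\Phi_{wk}\,\delta_{v_w}.$$
Admissibility means that $(Gy)_Z\equiv0$ for each such sequence and each $k\notin B$. By Lemma 3(a), this can be tested on $\chi y$ and $(1-\chi)y$ separately. By (3), these two vectors collect the terms with $\partial=1$ and $\partial=-1$, respectively.

Suppose first that $k$ is not in series $i$. By (P), the condition is
$$\partial(u_w,v_w)=0\quad\text{for all }w\text{ in series }i\text{ with }k\to w.\tag{5}$$

Suppose next that $k$ is in series $i$. Write $u=u_k$, $v=v_k$ and $\partial_l=\partial(u+l,v+l)$. Then
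$$y=\partial_0\delta_v-\sum_{l\in L_i}\partial_l\phi_l\delta_{v+l}.$$
By (P), a part of $y$ that does not contain $\delta_v$ passes the test only if it is zero. A part that contains $\delta_v$ has the form $\pm(\delta_v-\sum_{l\in\Lambda}\phi_l\delta_{v+l})$ and is supported in $AN$, so Lemma 2 applies. The condition is therefore equivalent to the following three statements:
$$\partial_0=0\quad\text{unless }v\text{ is an }i\text{-echo},\tag{6}$$
$$\partial_l=0\quad\text{for }l\in L_i\setminus\Lambda_i(v),\tag{7}$$
$$\partial_l=\partial_0\quad\text{for }l\in\Lambda_i(v).\tag{8}$$

*Step 4: reading off the graph.* Let the sequence and $k\notin B$ vary, and consider MA edges with recoverable tail and head in $AN$. Condition (6) says that such an edge is not cut if (M1) fails for some MA ancestor of its tail. Conditions (5) and (7) say that it is not cut if (M2) fails, through a parent in another series or in the same series, respectively. Together they say that $\chi$ is constant along (E2′).

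In (8), both $v$ and $v+l$ lie in $AN$, and they have the same colour by Lemma 3(b). So (8) says that $\chi(u)=\chi(u+l)$, which is constancy along (E3). ∎

### A.5 Proofs for Section 3

**Proof of Theorem 2.** Let $\chi$ be the indicator of the union of the components of $\mathcal E$ that meet $A$. Then $\chi=1$ on $A$ and $\chi=0$ on $C$. By Proposition 5, row $z$ of $R$ is supported on $B$ for every $z\in Z$.

All cut edges have recoverable tails. In row $z$ of $R$ we may therefore replace $M$ by $\sum_{r<d}\Theta^r$, so this row decays geometrically. Hence $\sum_{b,j}|R_{zb}\Psi_{bj}\varepsilon_j|<\infty$ almost surely, and $T_z=\sum_{b\in B}R_{zb}S_b$ is a well-defined function of $S_B$.

The processes $S^1=\Psi\chi\varepsilon$ and $S^0=\Psi(1-\chi)\varepsilon$ use disjoint sets of innovations. They are thus independent, and their sum is $S$. By (1), $\Psi\chi=\chi\Psi+R\Psi$. Applying this to $\varepsilon$ gives
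$$S^1_z=\chi(z)S_z+T_z\qquad(z\in Z).$$
In particular, $\sigma(S_B)=\sigma(S^0_B,S^1_B)$ up to null sets, and
$$S_A=S^1_A-T_A,\qquad S_C=S^0_C+T_C .$$
The pairs $(S^1_A,S^1_B)$ and $(S^0_C,S^0_B)$ are independent, so $S^1_A\perp\!\!\!\perp S^0_C\mid(S^0_B,S^1_B)$. Since $T_A$ and $T_C$ are functions of $S_B$, the theorem follows. ∎

**Proof of Proposition 2.** The edges (E1) and (E2′) belong to $\mathcal M$. The ends of an edge (E3) are also connected in $\mathcal M$: $u$ is adjacent to $v$, $u+l$ is adjacent to $v+l$, and Lemma 3(b) connects $v$ to $v+l$. The first claim follows from Proposition 1. Under the hypothesis of the second claim, every MA edge extends backwards to arbitrarily long MA walks. No MA edge then has a recoverable tail, so $\mathcal E=\mathcal M$. ∎

**Proof of Proposition 3.** Let $[t_0,t_1]$ be the time interval spanned by $Z$, and let $\mathcal W$ be the set of nodes with times in $[t_0-p,t_1]$. Later nodes are isolated in $\mathcal E$.

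We first show that the tail of a mute edge $u\rightsquigarrow v$ has time at least $t_0$. This is clear if $u\in B$. Otherwise $v$ is an $i$-echo, where $i$ is the series of $u$. Since $u$ is recoverable, $v$ is not in series $i$. Hence some AR edge enters series $i$ from another series. By shift invariance $u$ has such a parent, and (M2) puts this parent in $B$.

By Lemma 3(b), an edge (E3) is redundant unless $u\rightsquigarrow v$ or $u+l\rightsquigarrow v+l$ is mute. Discard the redundant ones. All mute edges and all remaining edges (E3) now lie in $\mathcal W$. They can be found in polynomial time, because the conditions of Definition 5 are reachability questions in $\mathcal W$ with a bounded amount of memory about visits to series $i$, and the MA ancestors of a recoverable node lie within $dq$ time steps of it.

It remains to account for paths through the past. For a node $j$ before $\mathcal W$, consider the walks from $j$ that consist of one edge of either kind followed by AR edges, and that stop on first entering $\mathcal W$. Let $D(j)$ be the set of their endpoints in $\mathcal W\cap AN$. Every node of $D(j)$ is connected to $j$ in $\mathcal E$. If $j,j'$ are adjacent and both lie before $\mathcal W$, then $D(j)\cap D(j')\ne\emptyset$, because the head of their edge has an AR walk to $Z$. So we may replace the past by edges between those pairs of nodes that lie in a common $D(j)$.

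To test a pair, trace the two walks backwards until they meet. After one step of each, both lie before $\mathcal W$. From then on, always advance a walk that is not earlier than the other, and stop a walk once it has used an MA edge. Any two walks from a common $j$ can be traced in this order. The time difference stays at most $\max(p,q)$. Up to time shifts, this is a reachability problem with $O(d^2(p+q+1))$ states. ∎

### A.6 Proofs for Section 4

**Proof of Lemma 1.** The space $\mathcal K$ is separable and completely metrizable. Take a dense sequence $(f_m)$, and let
$$O_{m,n}=\Big\{\kappa:\ \max_{1/n\le|x|\le n}|\kappa(Nx)-f_m(x)|<1/n\ \text{ for some }N\ge n\Big\}.$$
This set is open. It is dense because, for large $N$, we can keep $\kappa$ on a given compact interval, replace it by $f_m(x/N)$ for $|x|\ge N/n$, and interpolate linearly in between. Every function in $\bigcap_{m,n}O_{m,n}$ is universal, and Baire's theorem applies. ∎

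**Proof of Proposition 4.** Let $Q$ be the orthogonal projection of $\ell^2(V)$ onto $H^\perp$. Fix $a\in A$ and $c\in C$, and let $O=\{a,c\}\cup B$.

Let $\pi\in[1,2]^V$ equal $1$ outside a finite set. For $u,v\in O$, put $\Gamma_{uv}=\sum_j\Psi_{uj}\Psi_{vj}/\pi_j$. The rows $\psi_v$ are linearly independent because $\Psi$ has a causal inverse, so $\Gamma_{BB}$ is invertible. Define
$$\beta=\Gamma_{BB}^{-1}\Gamma_{Bc},\qquad h_j=\frac1{\pi_j}\Big(\Psi_{cj}-\sum_{b\in B}\beta_b\Psi_{bj}\Big),$$
$$r(\pi)=\langle\psi_a,h\rangle=\Gamma_{ac}-\Gamma_{aB}\Gamma_{BB}^{-1}\Gamma_{Bc}.$$
Then $h\in H^\perp$ and $Q(\pi h)=Q\psi_c$. Steps 1–3 show that $r(\pi)=0$.

*Step 1: choosing a tilt.* The columns $\Psi_{Oj}$ are summable over $j$, so each nonzero column occurs only finitely often. Averaging $1/\pi_j$ over equal nonzero columns leaves $\Gamma$ unchanged. We may therefore assume that equal nonzero columns have equal $\pi_j$.

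By avoiding countably many hyperplanes, choose $\lambda\in\mathbb R^O$ so that $\tau_j=\lambda^\top\Psi_{Oj}$ is nonzero for nonzero columns and distinct for distinct columns. Note that $h_j=0$ if $\tau_j=0$. The $\tau_j$ can accumulate only at $0$, and $\pi_j=1$ for all but finitely many $j$. So there is a continuous $\omega:\mathbb R\to[1,2]$ with $\omega(\tau_j)=\pi_j$ whenever $\tau_j\neq0$.

Let $F$ be the inverse of $y\mapsto\int_0^y ds/\omega(s)$. Put $f=F'=\omega\circ F\in\mathcal K$ and $x_j=F^{-1}(\tau_j)$. If $\tau_j\neq0$, then $x_j\ne0$ and $f(x_j)=\pi_j$. Let $N\to\infty$ along the sequence that Definition 8 gives for $f$.

Define $\mathbb P_N$ by
$$\frac{d\mathbb P_N}{d\mathbb P}\propto\exp(N\lambda^\top S_O)=\exp\Big(N\sum_j\tau_j\varepsilon_j\Big).$$
Since $\tau\in\ell^1$ and $\mu_\kappa$ has a finite moment generating function, the finite partial products are bounded in $L^2$ and converge in $L^1$. Thus, under $\mathbb P_N$, the $\varepsilon_j$ are independent with densities proportional to $e^{-g(x)+N\tau_jx}$. The density $d\mathbb P_N/d\mathbb P$ is a product of positive functions of $S_a$, of $S_B$ and of $S_c$. Hence $S_a\perp\!\!\!\perp S_c\mid S_B$ also holds under $\mathbb P_N$.

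*Step 2: the scores become linear.* Put $\rho_j=g'(\varepsilon_j)-N\tau_j$. Integration by parts gives
$$\mathbb E_N[\rho_j\,\varphi(\varepsilon_j)]=\mathbb E_N[\varphi'(\varepsilon_j)]\tag{9}$$
for polynomials and for functions $\varphi(x)=e^{\mathrm isx}$ with $s\in\mathbb R$.

Let $m_j$ solve $g'(m_j)=N\tau_j$. Then $\rho_j=\bar\kappa_j(\varepsilon_j-m_j)$, where $\bar\kappa_j\in[1,2]$ is the average of $\kappa$ between $m_j$ and $\varepsilon_j$. Applying (9) to $x-m_j$ and $(x-m_j)^3$ gives
$$\mathbb E_N(\varepsilon_j-m_j)^2\le1,\qquad\mathbb E_N(\varepsilon_j-m_j)^4\le3.\tag{10}$$

By bounded convergence, $g'(Nx_j)/N=\int_0^{x_j}\kappa(Nx)\,dx\to F(x_j)=\tau_j$. Since $g''\ge1$, it follows that $m_j/N\to x_j$. By (10), $\varepsilon_j/N\to x_j$ in $\mathbb P_N$-probability. If $\tau_j\ne0$, then $\bar\kappa_j\to f(x_j)=\pi_j$ in $\mathbb P_N$-probability. By (10) and the Cauchy–Schwarz inequality,
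$$\operatorname{Var}_N(\rho_j-\pi_j\varepsilon_j)\le\mathbb E_N\big[(\bar\kappa_j-\pi_j)^2(\varepsilon_j-m_j)^2\big]\to0 .$$
This variance is at most $1$ for all $j$ and $N$.

Let $U=\sum_jh_j\rho_j$, a series of independent centred terms that converges in $L^2(\mathbb P_N)$. Since $\sum_jh_j\pi_j\varepsilon_j=S_c-\beta^\top S_B$, dominated convergence gives
$$\operatorname{Var}_N\big(U-S_c+\beta^\top S_B\big)=\sum_jh_j^2\operatorname{Var}_N(\rho_j-\pi_j\varepsilon_j)\to0.\tag{11}$$

*Step 3: $r(\pi)$ vanishes.* By (9) and independence, $\mathbb E_N[S_aU]=\langle\psi_a,h\rangle=r(\pi)$. For $y\in H$ we get in the same way
$$\mathbb E_N\big[Ue^{\mathrm i\langle y,\varepsilon\rangle}\big]=\mathrm i\langle h,y\rangle\,\mathbb E_N\big[e^{\mathrm i\langle y,\varepsilon\rangle}\big]=0 .$$
The variables $\langle y,\varepsilon\rangle$ are exactly the linear combinations of $S_B$. By uniqueness of Fourier transforms, $\mathbb E_N[U\mid S_B]=0$.

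Let $\tilde S=S_a-\mathbb E_N[S_a\mid S_B]$. It is orthogonal to square-integrable functions of $S_B$, and by conditional independence it is orthogonal to $S_c$. Hence
$$r(\pi)=\mathbb E_N[\tilde SU]=\operatorname{Cov}_N\big(\tilde S,\ U-S_c+\beta^\top S_B\big).$$
By (10), $\operatorname{Var}_N\tilde S\le\|\psi_a\|_2^2$. So (11) gives $r(\pi)=0$.

*Step 4: constructing the colouring.* Call $j_1,\dots,j_n$ a *chain from $a$* if $(Q\psi_a)_{j_1}\neq0$ and $Q_{j_sj_{s+1}}\ne0$ for all $s<n$. We claim that no such chain has $(Q\psi_c)_{j_n}\ne0$.

Otherwise, take a shortest one. Its nodes are distinct, $(Q\psi_a)_{j_s}=0$ for $s>1$, and $Q_{j_sj_{s'}}=0$ for $|s-s'|\ge2$. Let $\pi=1+\xi$, where $\xi\in[0,1)^V$ is supported on the chain, and regard $\xi$ as a diagonal matrix. From $h+Q\xi h=Q\psi_c$ we obtain
$$0=r(1+\xi)=\sum_{s\ge0}(-1)^s\big\langle Q\psi_a,(Q\xi)^sQ\psi_c\big\rangle .$$
The coefficient of $\xi_{j_1}\cdots\xi_{j_n}$ in this power series is a sum over orderings of the chain. By minimality, only the given ordering contributes. The coefficient therefore equals
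$$(-1)^n(Q\psi_a)_{j_1}Q_{j_1j_2}\cdots Q_{j_{n-1}j_n}(Q\psi_c)_{j_n}\neq0,$$
which is a contradiction.

Let $\chi$ be the indicator of the set of last nodes of chains from nodes of $A$. Since $Q$ is symmetric, it has no nonzero entry between this set and its complement, so $Q\chi=\chi Q$. By construction $(1-\chi)Q\psi_a=0$ for $a\in A$. By the claim $\chi Q\psi_c=0$ for $c\in C$. Finally, $Q\psi_b=0$ for $b\in B$. Commuting $Q$ with $\chi$ and using $\ker Q=H$ proves the proposition. ∎

**Proof of Theorem 3.** One direction is Theorem 2. For the other, assume $S_A\perp\!\!\!\perp S_C\mid S_B$ and take $\chi$ from Proposition 4.

Multiplying a row vector in $H$ on the right by $\Psi^{-1}$ gives a vector supported on $B$. By (1), the following therefore hold at the given $\theta$, for all $k\notin B$, $a\in A$, $b\in B$ and $c\in C$:
$$R_{bk}=0,\qquad R_{ck}=-\chi(c)\mathbf 1\{k=c\},\qquad R_{ak}=(1-\chi(a))\mathbf 1\{k=a\}.$$
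With $\chi$ held fixed, these are equations between rational functions of $\theta$ over $\mathbb Q$. The coordinates of $\theta$ are algebraically independent, so the equations hold identically.

When all coefficients are zero, $R=0$. Taking $k=c$ and $k=a$ thus gives $\chi=0$ on $C$ and $\chi=1$ on $A$. The displayed identities now say that $\chi$ is admissible. By Proposition 5 it is constant on the components of $\mathcal E$, so no path of $\mathcal E$ joins $A$ to $C$. ∎
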